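# Network-Size Limits on Certainty Equivalence in Geometric Distributed Control of Shared-Channel Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric controller of Zhao, Yang, Chen and Parisini stabilizes a multichannel plant without exchanging inputs or gains, provided that a reduced matrix is Hurwitz and the consensus gain is large. This paper shows that, when the local loss subspaces intersect, the Hurwitz condition can exclude every stabilizing state-feedback gain. The results concern $N\ge2$ agents that share one scalar input channel and one scalar output channel, with every sensing agent subject to a remote input. For the plant $(s-z)/((s-p_1)(s-p_2))$ with $0<p_1<z<p_2$, the condition can be met with a stabilizing gain if and only if
$$N<1+\frac{(z-p_1)(p_2-z)}{\min\{z^2,\,p_1p_2\}}.$$
A finite limit also holds for an open class of plants of each even order. If two or more agents actuate and the averaged observer must be stable too, an explicit limit holds whenever an odd number of real poles lie to the right of a positive zero. Moreover, every connected graph admits a plant of order at most five for which no consensus gain makes any stabilizing gain work.

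## I. Introduction

Observer-based control usually follows certainty equivalence: a stabilizing state-feedback gain is chosen first and then applied to a state estimate. In a multichannel system, sensors and actuators belong to different agents. Communication removes the fixed modes that obstruct decentralized control [2], [3], but each observer still lacks the inputs applied elsewhere.

Several designs recover certainty equivalence. The observers in [3] contain the aggregate feedback matrix. Those in [4] multiply the local input by the number of agents, and then accept any stabilizing feedback and observer gains under strong coupling. The adaptive observers in [5] accept any stabilizing feedback under collective strong detectability.

Zhao, Yang, Chen and Parisini [1] use only the actual local input, and treat remote inputs with the unknown-input geometry of [6]. Each agent has a loss subspace that it cannot reconstruct alone. If these subspaces intersect trivially, the stability condition of [1] accepts exactly the stabilizing state-feedback gains. A nontrivial intersection is also allowed, under a Hurwitz condition that couples the plant with the common estimation error. That condition is addressed by a numerical search which may end inconclusively, and it is left open which gains can satisfy it.

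Classical single-loop theory suggests where to look for an obstruction. Plants that violate parity interlacing need unstable controllers [7]. Particular LQG designs have arbitrarily small gain margins [8]. Unstable poles and zeros limit the interval of plant gains that one controller can stabilize [9]. These results do not settle the question, because here the plant and $N$ are known, the controller may be unstable, and all gains may be tuned.

This paper establishes limits of the scheme in [1] for agents that share scalar input and output channels, as specified in Assumption 2. First, for second-order plants with a zero between two positive poles, we determine exactly how many agents can use a stabilizing gain under the Hurwitz condition. Second, we obtain finite limits for two classes of higher-order plants, one of them under the added requirement of a stable averaged observer. Third, for each graph we construct a plant on which stabilizing gains fail for every consensus gain. We also show that, for second-order plants near a pole–zero cancellation, the observer gains largely reveal the aggregate feedback gain. We know of no earlier bound of these kinds for the scheme.

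Section II recalls the scheme. Section III proves the limits on the network size, and Section IV treats arbitrary consensus gains and gain disclosure. Sections V and VI contain examples and conclusions.

## II. Preliminaries

### A. Notations and Geometric Elements

Let $\mathbb C_g$ be the open left half-plane. Polynomials are real, $f_k$ is the coefficient of $s^k$ in $f$, and $\|f\|=\sum_k|f_k|$. For bounded degrees, $\|fh\|$ and $\|f\|\|h\|$ agree up to constant factors. A monic polynomial without roots in the open right half-plane has nonnegative coefficients.

Consider
$$\dot x=Ax+\sum_{i=1}^NB_iu_i,\qquad y_i=C_ix,\qquad x\in\mathbb R^n. \tag{1}$$
The *loss subspace* $\mathscr W_i$ is the smallest subspace that contains $\sum_{j\ne i}\operatorname{Im}B_j$ and, for some $L_i$, is $(A+L_iC_i)$-invariant with a Hurwitz quotient map [1], [6]. Only injections $L_i$ with this property are used. Let $W_i$ and $U$ be orthonormal basis matrices of $\mathscr W_i$ and $\mathscr S=\bigcap_i\mathscr W_i$.

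### B. Problem Formulation

**Assumption 1.** The communication graph is undirected and connected, with $N\ge2$ nodes, adjacency entries $a_{ij}\in\{0,1\}$ and Laplacian $\mathcal L$.

The controller of [1] is
$$
\begin{aligned}
\dot{\hat x}_i&=A\hat x_i+L_i(C_i\hat x_i-y_i)+B_iu_i+\rho W_iW_i^\top\sum_ja_{ij}(\hat x_j-\hat x_i),\\
u_i&=H_i\hat x_i .
\end{aligned}\tag{2}
$$
Set $\gamma=1/N$ and $G=\sum_iB_iH_i$. The averaged observer matrix and the reduced closed-loop matrix are
$$
A_o=U^\top\Big(A+\gamma\sum_iL_iC_i\Big)U,\qquad
A_{\rm com}=\begin{bmatrix}A+G&-GU\\(1-\gamma)U^\top G&A_o-(1-\gamma)U^\top GU\end{bmatrix}.
$$
We use three terms.

- A design $(H,L)$ is *admissible* if $A_{\rm com}$ is Hurwitz. By [1, Theorem 1], it then stabilizes (1)–(2) for all large $\rho$.
- A gain $H$ is *stabilizing* if $A+G$ is Hurwitz.
- A design is *separated* if $H$ is stabilizing and $A_o$ is Hurwitz.

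The question is when an admissible design can have a stabilizing gain, or be separated. We study it for the following networks.

**Assumption 2.** The triple $(A,B,C)$ is minimal, with scalar transfer function $P=b/a$, where $a=\det(sI-A)$. Each $B_i$ equals $B$ (agent $i$ *actuates*) or $0$. Each $C_i$ equals $C$ (agent $i$ *senses*) or $0$. Some agent senses, and one of the following holds:

- (a) at least two agents actuate;
- (b) exactly one agent actuates, it does not sense, and $a$ has no root in $\mathbb C_g$.

Thus $G=BK$, where the row $K$ is the sum of the gains of the actuating agents. An agent whose actuation subspace is restricted to zero, as permitted in [1], has $B_i=0$.

## III. Limits on the Network Size

Assumptions 1 and 2 hold throughout this section.

### A. Polynomial Form of the Reduced Dynamics

For $F\in\mathbb R^n$, define
$$\mathcal M=\begin{bmatrix}A+BK&-BK\\(1-\gamma)BK&A+FC-(1-\gamma)BK\end{bmatrix}.$$

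**Lemma 1.** For every design there is an $F$ such that the spectra of $\mathcal M$ and $A+FC$ are those of $A_{\rm com}$ and $A_o$, respectively, together with points of $\mathbb C_g$. If $b$ has no root in $\mathbb C_g$, then every $\mathscr W_i$ is $\mathbb R^n$. In that case, with $U=I$, we have $A_{\rm com}=\mathcal M$ and $A_o=A+FC$, and every $F$ occurs.

*Proof.* The loss subspace of a non-sensing agent is $A$-invariant with a Hurwitz quotient map. It equals $\mathbb R^n$, by controllability in case (a) and by the location of the poles in case (b). All sensing agents face the unknown-input subspace $\operatorname{Im}B$. They therefore have the same loss subspace, which is $\mathscr S$ and contains $B$.

Fix a sensing agent $j$ and put
$$F=\gamma UU^\top\sum_{i\text{ senses}}L_i+(I-UU^\top)L_j.$$
Since $F-L_j\in\mathscr S$, the subspace $\mathscr S$ is $(A+FC)$-invariant with a Hurwitz quotient map, and the restriction is $A_o$. Since $B\in\mathscr S$, the subspace $\mathbb R^n\times\mathscr S$ is $\mathcal M$-invariant, with restriction $A_{\rm com}$ and the same quotient map.

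Suppose $\mathscr S\ne\mathbb R^n$. Then a nonzero complex row $w$ satisfies $w(A+FC)=\lambda w$ and $wB=0$ for some $\lambda\in\mathbb C_g$. The row $[\,w\ \ {-wF}\,]$ annihilates $\left[\begin{smallmatrix}\lambda I-A&B\\C&0\end{smallmatrix}\right]$, whose determinant is $-b(\lambda)$. Hence $b$ has a root in $\mathbb C_g$. The remaining claims follow. ∎

Introduce the monic polynomials
$$\chi=\det(sI-\mathcal M),\qquad f=\det(sI-A-FC),\qquad \eta=\det(sI-A-BK),$$
and $h=\gamma\eta+(1-\gamma)a$. Since $a$ and $b$ are coprime, every polynomial $\psi$ of degree at most $2n$ has a unique representation
$$\psi=a\,r_\psi+b\,v_\psi,\qquad \deg r_\psi\le n,\quad\deg v_\psi<n.$$
Define the linear bijection
$$\mathcal T\psi=Na\,r_\psi+b\,v_\psi=\psi+(N-1)a\,r_\psi .$$
Because $\deg(bv_\psi)\le2n-2$, it multiplies the coefficients of $s^{2n}$ and $s^{2n-1}$ by $N$.

The next lemma applies the classical separation property to the plant $P/N$. Its converse is in the spirit of the observer-based realizations of [10], [11].

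**Lemma 2.** These polynomials satisfy
$$\mathcal T\chi=Nfh=f\,\big(\eta+(N-1)a\big). \tag{3}$$
Conversely, any monic $\chi,f,\eta$ of degrees $2n,n,n$ that satisfy (3) arise from some $K$ and $F$.

*Proof.* Put $A_c=A+FC+\gamma BK$ and $\mathcal M_t=\left[\begin{smallmatrix}A&tBK\\-FC&A_c\end{smallmatrix}\right]$. The change of coordinates $(x,e)\mapsto(x,x-e)$ takes $\mathcal M$ to $\mathcal M_1$. A Schur complement gives
$$\det(sI-\mathcal M_t)=a\det(sI-A_c)+t\,b\,K\operatorname{adj}(sI-A_c)F .$$
Hence $\mathcal M_\gamma$ has characteristic polynomial $\mathcal T\chi/N$. But $\mathcal M_\gamma$ is the ordinary observer-based loop with gain $\gamma K$. Its characteristic polynomial is therefore $f\det(sI-A-\gamma BK)=fh$.

For the converse, realize $f$ and $\eta$ by pole placement and use the injectivity of $\mathcal T$. ∎

Evaluating (3) at a pole $p$ and a zero $z$ of $P$ gives
$$\chi(p)=f(p)\eta(p),\qquad N\chi(z)=f(z)\big(\eta(z)+(N-1)a(z)\big). \tag{4}$$

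### B. Exact Thresholds for Second-Order Plants

**Theorem 1.** Let $P=(s-z)/((s-p_1)(s-p_2))$ with $0<p_1<z<p_2$, and put $D=(z-p_1)(p_2-z)$.

(i) An admissible design with a stabilizing gain exists if and only if
$$N<N_1:=1+\frac{D}{\min\{z^2,\,p_1p_2\}}.$$

(ii) An admissible separated design exists if and only if
$$N<N_2:=1+\frac{D}{z^2+p_1p_2}.$$

*Proof.* Write $a=s^2-\sigma s+a_0$, where $\sigma=p_1+p_2$ and $a_0=p_1p_2$. Note that $a(z)=-D$.

*Necessity.* Suppose that $\chi$ and $\eta$ have nonnegative coefficients. Put $Q=(N-1)\chi(z)/D>0$. We first prove two implications:
$$f(0)\ge0\quad\Longrightarrow\quad\chi_0>a_0Q, \tag{5}$$
$$f(z)>0\text{ and }f_1+z>0\quad\Longrightarrow\quad\chi_2z^2+\chi_3z^3+z^4>z^2Q. \tag{6}$$

The polynomial $r=r_\chi$ is a monic quadratic with $r_1=\chi_3+\sigma$ and $r(z)=-\chi(z)/D$. Thus
$$r=(s-z)(s+z+\sigma+\chi_3)-\chi(z)/D,$$
and $(N-1)r(0)<-Q$. If $f(0)\ge0$, then (3) at $s=0$ gives $\chi_0+(N-1)a_0r(0)\ge0$. This proves (5).

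For (6), rewrite (3) as
$$\chi=f\eta+ak,\qquad k=(N-1)(f-r)=k_1s+k_0 .$$
Comparing coefficients gives
$$\chi_3=f_1+\eta_1+k_1,\qquad \chi_2=f_0+f_1\eta_1+\eta_0+k_0-\sigma k_1 .$$
Since also $k_1=(N-1)(f_1-\chi_3-\sigma)$, we obtain $k_1=-(1-\gamma)(\eta_1+\sigma)<0$. Moreover, $k(z)=(N-1)f(z)+Q$. Therefore
$$\chi_2+\chi_3z+z^2=Nf(z)+\eta_1(f_1+z)+\eta_0-\sigma k_1+Q,$$
which proves (6).

By (4), $f(p_1)>0$. If $f(0)<0$, then $f$ has one negative root and one root in $(0,p_1)$, so the hypothesis of (6) holds. Hence at least one of (5) and (6) applies. Both left-hand sides are at most $\chi(z)$, so $\chi(z)>\min\{a_0,z^2\}Q$. This is $N<N_1$.

If $f$ is Hurwitz, both implications apply. Their sum gives $\chi(z)>(a_0+z^2)Q$, which is $N<N_2$.

*Sufficiency in (i).* By Lemmas 1 and 2, it suffices to solve (3) with $\chi$ and $\eta$ Hurwitz. If $\deg\psi\le2$, then $r_\psi=\psi(z)/a(z)$, so
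$$\mathcal T\psi=\psi+(N-1)\frac{\psi(z)}{a(z)}\,a. \tag{7}$$
Let $N<N_1$. By (7), either $\mathcal T1$ is positive at $0$, or $\mathcal Ts^2$ is a quadratic with a positive leading coefficient. One of these polynomials is thus positive at some point $-\mu<0$.

The polynomials $1$ and $s^2$ are the limits of $(1+\theta s)^3$ and $(s+\theta)^2(1+\theta s)$ as $\theta\downarrow0$. After rescaling, we get a monic Hurwitz cubic $\psi$ with $(\mathcal T\psi)(-\mu)>0$. Since $\mathcal T\psi$ is a cubic with leading coefficient $N$, there is $\nu>\max\{\mu,a_0/\mu\}$ with $(\mathcal T\psi)(-\nu)<0$.

Take $\chi=(s+\omega)\psi$. For large $\omega$, the quartic $\mathcal T\chi$ has the same signs as $\mathcal T\psi$ at $-\mu$ and $-\nu$. It therefore has a root in $(-\nu,-\mu)$ and another below $-\nu$. Let $h$ be the monic quadratic with these roots, and set
$$f=\mathcal T\chi/(Nh),\qquad \eta=Nh-(N-1)a.$$
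Since $h_1>0$ and $h_0>a_0$, the quadratic $\eta$ has positive coefficients and is Hurwitz.

*Sufficiency in (ii).* If $N<N_2$, then $c=1-(N-1)(z^2+a_0)/D$ lies in $(0,1)$. By (7),
$$\mathcal T(s^2+a_0)=c(s^2+a_0)+(1-c)\sigma s,$$
which is Hurwitz. Take the Hurwitz polynomial
$$\chi=(s^2+\theta s+a_0)(s^2+s/\theta+1/\theta^2)$$
and let $\theta\downarrow0$. Then $\theta^2\mathcal T\chi\to\mathcal T(s^2+a_0)$, and the two leading coefficients of $\theta^2\mathcal T\chi$ are $N\theta^2$ and $N(\theta+\theta^3)$.

Two roots of $\mathcal T\chi$ therefore converge to those of $\mathcal T(s^2+a_0)$. The other two, multiplied by $\theta$, converge to the roots of $N\zeta^2+N\zeta+c$. Assign the first pair to $f$ and the second to $h$. Then $h_0,h_1\to+\infty$, so $f$ and $\eta=Nh-(N-1)a$ are Hurwitz for small $\theta$. ∎

**Remark 1.** Admissible designs exist for every $N$ in Theorem 1, because each real quartic $\mathcal T\chi$ is a product of real quadratics. For $N\ge N_1$, all of them use gains that fail under exact state feedback.

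The position of the zero is essential. Suppose that both poles lie in the open right half-plane, $z>0$ and $a(z)>0$. Then $\mathcal T1$ is positive on the negative axis, and the construction in (i) works for every $N$. Among second-order plants with one zero and both poles in the open right half-plane, a finite threshold in (i) thus occurs exactly when parity interlacing [7] fails.

### C. Plants of Higher Order

**Theorem 2.** Suppose that $b(z)=0$ and $a(z)<0$ for some $z>0$. Let $p$ be the smallest real pole above $z$. An admissible separated design can exist only if $N<(p/z)^{2n}$.

*Proof.* By Lemma 1, $f$ and $\eta$ are Hurwitz and $\chi$ has nonnegative coefficients. From (4),
$$N\chi(z)<f(z)\eta(z)<f(p)\eta(p)=\chi(p)\le(p/z)^{2n}\chi(z).$$
Since $\chi(z)>0$, the claim follows. ∎

For the following open class of plants, an unstable observer does not help either.

**Theorem 3.** Let $n$ be even and let the poles be $0<p_1<\dots<p_n$. Suppose that each interval $(p_{2k-1},p_{2k})$ contains a zero $z_k$. Then, for all sufficiently large $N$, no admissible design has a stabilizing gain.

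*Proof.* Suppose that (3) holds along a sequence $N\to\infty$, with $\chi$ and $\eta$ having nonnegative coefficients. Pass to a subsequence on which $\chi,f,h$, divided by their norms, converge to $\bar\chi,\bar f,\bar h$. Put $\bar r=r_{\bar\chi}$.

Since $\bar\chi(z_k)>0$ and $a(z_k)<0$, we have $\bar r(z_k)<0$. By (3), $fh/\|\chi\|\to a\bar r\ne0$. Hence $\bar f\bar h$ is a positive multiple of $a\bar r$.

At the poles, $h(p_j)=\gamma\eta(p_j)>0$, and $f(p_j)>0$ by (4). All ratios $h(p_i)/h(p_j)$ are at most $(p_n/p_1)^n$. Thus $\bar h$ vanishes at every pole or at none, and in the latter case $\bar f$ vanishes at every pole.

One of $\bar f,\bar h$ is therefore a constant multiple of $a$. The multiple is positive because $f$ and $h$ are monic. The other is a positive multiple of $\bar r$, so $\bar r(p_j)\ge0$ for all $j$.

It follows that $\bar r$ has a root in each of the $n$ disjoint intervals $[p_{2k-1},z_k)$ and $(z_k,p_{2k}]$. Hence $a\bar r$ has degree $2n$ and only positive roots, so its two leading coefficients have opposite signs. They are also the two leading coefficients of $\bar\chi$, a contradiction. ∎

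**Remark 2.** The impossibility proofs use only that $\chi$ has nonnegative coefficients. For each excluded design, $A_{\rm com}$ therefore has an eigenvalue with positive real part. By [1, Sec. III-B], the closed-loop matrix is similar to a block triangular matrix with a diagonal block
$$\begin{bmatrix}A_{\rm com}&\ast\\ \ast&\ast-\rho\Lambda\end{bmatrix},\qquad\Lambda\succ0,$$
whose starred entries do not depend on $\rho$. Every eigenvalue of $A_{\rm com}$ is thus a limit of closed-loop eigenvalues, and the excluded designs are unstable for all large $\rho$.

If all agents sense and actuate with identical gains, instability holds for every $\rho$. Indeed, the states with equal estimation errors in $\mathscr S$ then form an invariant subspace with dynamics $A_{\rm com}$.

**Remark 3.** For the plants of Theorem 1, replace $B_iu_i$ in the observer by $\kappa B_iu_i$, with $0<\kappa<N$. This replaces $\gamma$ by $\kappa/N$ in $\mathcal M$. The proof does not use that $N$ is an integer, so both thresholds apply to $N/\kappa$. The design of [4] takes $\kappa=N$. Hence $N_1$ is also the exact factor by which underestimating the network size in [4] leaves no stabilizing gain admissible.

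## IV. Consensus Gains and Gain Disclosure

### A. Arbitrary Consensus Gains

A design that is not admissible might still be stable for a moderate $\rho$. This is ruled out for the following plants.

**Theorem 4.** Fix a graph satisfying Assumption 1. Let only agent $1$ actuate and only agent $N$ sense, and let $\delta$ be their distance. Let $(A,B,C)$ be minimal, put $d=\deg b$, and suppose that one of the following holds:

- (i) $d\ge1$, $\delta\ge n+d$, and the remainder of $a$ modulo $b$ is not a positive constant;
- (ii) $\delta\le2$ and $b/a=(s+1)^4/s^5$.

Then, for all sufficiently large $\alpha$, no stabilizing gain, injection and consensus gain $\rho>0$ make (1)–(2) asymptotically stable for the plant $(A+\alpha I,B,C)$.

The plant $s/(s^2-1)$ satisfies (i) whenever $\delta\ge3$, so every graph is covered by a plant of order at most five. For $d\ge2$, the remainder condition holds for almost every plant.

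*Proof.* For large $\alpha$, Lemma 1 gives $W_iW_i^\top=I$. The shift then adds $\alpha I$ to the closed-loop matrix. We therefore compute with $A$, keeping $W_iW_i^\top=I$.

If the claim fails, there is a sequence of designs $(K,L,\rho)$, with $L=L_N$, for which the real parts of all roots of $\eta$ and of the full closed-loop polynomial $\chi_{\rm cl}$ tend to $-\infty$. In particular,
$$\eta(0)\to\infty,\qquad\eta/\eta(0)\to1,\qquad\chi_{\rm cl}/\chi_{\rm cl}(0)\to1. \tag{8}$$

Let $\Phi_{ij}(s)$ be the Laplace transform of $(e^{-\rho\mathcal Lt})_{ij}\,e^{At}$. Let $\Pi(s)=\prod_{k=2}^Na(s+\rho\lambda_k)$, where $\lambda_k$ are the positive eigenvalues of $\mathcal L$. Breaking the loop at $u_1$ and at $C\hat x_N-y_N$ gives
$$\frac{\chi_{\rm cl}}{a^2\Pi}=(1-K\Phi_{11}B)(1-C\Phi_{NN}L)+(P-C\Phi_{N1}B)\,K\Phi_{1N}L. \tag{9}$$

Since $K\operatorname{adj}(sI-A)B=a-\eta$, controllability and (8) give $-K/\eta(0)\to E$, where $E(sI-A)^{-1}B=1/a$. Pass to a subsequence on which
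$$\frac{(1,L)}{\|(1,L)\|}\to(\tau,\bar L)\ne0,\qquad\tau\ge0,\qquad\rho\to\bar\rho\in[0,\infty].$$
Divide (9) by $\eta(0)\|(1,L)\|$ and take limits for real $s>\|A\|$. By (8), there is $c\ge0$ such that
$$\frac{c}{a^2\Pi}=E\Phi_{11}B\,(\tau-C\Phi_{NN}\bar L)-(P-C\Phi_{N1}B)\,E\Phi_{1N}\bar L. \tag{10}$$
Here all functions are evaluated at $\bar\rho$. For $\bar\rho=\infty$, this means $\Phi_{ij}=\gamma(sI-A)^{-1}$ and $\Pi=1$, since $\Pi(s)/\Pi(s')\to1$ for fixed $s,s'$.

Define two polynomials of degree less than $n$:
$$\phi=-C\operatorname{adj}(sI-A)\bar L,\qquad\psi=-E\operatorname{adj}(sI-A)\bar L .$$
By Jacobi's identity, the $2\times2$ minors of $\operatorname{adj}(sI-A)$ are divisible by $a$. Hence $b\psi=\phi+aw$ for some polynomial $w$. By observability, $\phi=0$ implies $\bar L=0$. We reach a contradiction in each of three cases.

*Case 1: $\bar\rho=\infty$.* Equation (10) becomes
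$$Nc=\tau a+\gamma\phi+(1-\gamma)b\psi=\phi+\big(\tau+(1-\gamma)w\big)a .$$
Comparing degrees gives $\phi=Nc$ and $w=-\tau/(1-\gamma)$. Thus
$$b\psi=Nc-\frac{\tau}{1-\gamma}\,a .$$
If $\tau=0$, then $d\ge1$ forces $c=0$, so $\bar L=0$. This contradicts $(\tau,\bar L)\neq0$. If $\tau>0$, the remainder of $a$ modulo $b$ is a nonnegative constant, which is positive by coprimeness. This is excluded in (i). It is also excluded in (ii), since $a'(-1)\ne0$.

*Case 2: $\bar\rho=0$, or $\bar\rho<\infty$ and (i) holds.* The last product in (10) vanishes if $\bar\rho=0$. Under (i), we have $(e^{-\bar\rho\mathcal Lt})_{1N}=O(t^{n+d})$ as $t\to0$. That product is then $O(s^{d-n}s^{-n-d-1})=O(s^{-2n-1})$ as $s\to\infty$.

The left-hand side of (10) is $O(s^{-3n})$, and $E\Phi_{11}B\sim s^{-n}$. Therefore
$$\tau-C\Phi_{NN}\bar L=O(s^{-n-1}).$$
This forces $\tau=0$ and $Ce^{At}\bar L=O(t^n)$. Observability gives $\bar L=0$, a contradiction.

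*Case 3: $0<\bar\rho<\infty$ and (ii) holds.* Each $\Phi_{ij}-\gamma(sI-A)^{-1}$ is analytic at $0$. Multiplying (10) by $s^{10}$ gives
$$c/\Pi\equiv\gamma^2\phi+\gamma(1-\gamma)b\psi\equiv\gamma\phi\equiv\gamma b\psi\pmod{s^5}.$$
If $c=0$, then $\bar L=0$, and (10) gives $\tau=0$. Hence $c>0$.

All roots of $b\Pi$ are negative, so the Taylor coefficients of $1/(b\Pi)$ alternate strictly in sign. It follows that $E\bar L=-\psi_4\ne0$. The entry $(e^{-\bar\rho\mathcal Lt})_{1N}$ vanishes to order exactly $\delta$ at $t=0$, because $((-\mathcal L)^\delta)_{1N}$ counts shortest paths.

The last product in (10) thus has exact order $s^{-\delta-2}$ at infinity, with $\delta+2\le4$. The other two terms are $O(s^{-5})$, a contradiction. ∎

### B. Disclosure of the Feedback Gain

The scheme in [1] fixes the injections for a whole family of undisclosed gains. Near a pole–zero cancellation, any such family is thin, whether or not its gains are stabilizing.

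**Theorem 5.** Under Assumptions 1 and 2, fix a second-order pair $(A,B)$ with poles $0<p_1<p_2$, and let $b=s-p_1-\varepsilon$. There are $c,\varepsilon_0>0$, depending only on $(A,B)$, with the following property. If $0<\varepsilon<\varepsilon_0$ and two admissible designs have the same injections, then their aggregate gains satisfy
$$\angle\big([\,N\ \ K\,],\,[\,N\ \ K'\,]\big)\le c\,\varepsilon .$$

*Proof.* Put $z=p_1+\varepsilon$. The polynomial $bv_\chi$ has degree at most two, vanishes at $z$, and agrees with $\chi$ at the poles. Thus
$$bv_\chi=\chi(p_1)\frac{(s-z)(s-p_2)}{\varepsilon(p_2-p_1)}+\chi(p_2)\frac{(s-z)(s-p_1)}{(p_2-z)(p_2-p_1)} .$$
Nonnegativity of the coefficients gives $\|\chi\|=O(\chi(p_1))$. By (3), $fh=\chi-(1-\gamma)bv_\chi$. Since $1-\gamma\ge1/2$,
$$\theta fh=-a+O(\varepsilon),\qquad\theta=\frac{\varepsilon(p_2-p_1)}{(1-\gamma)\chi(p_1)}>0 .$$
The second design has the same $f$, and likewise $\theta'fh'=-a+O(\varepsilon)$. Hence $\|f\|\,\|\theta h-\theta'h'\|=O(\varepsilon)$, while $\|f\|\,\|\theta h\|$ is bounded away from zero. Therefore
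$$\|\theta h-\theta'h'\|=O(\varepsilon)\,\|\theta h\|.$$
Finally, $Nh=Na-K\operatorname{adj}(sI-A)B$ is the image of $[\,N\ \ K\,]$ under a fixed linear bijection. The angle bound follows. ∎

In particular, for fixed $N$ and a fixed bound on $\|K\|$, the injections determine $K$ to within $O(\varepsilon)$.

## V. Examples

Table I evaluates Theorem 1 for three plants.

**Table I. Exact network-size thresholds**

| $(p_1,z,p_2)$ | $N_1$ | $N_2$ |
|---|---|---|
| $(1,2,3)$ | $4/3$ | $8/7$ |
| $(1,3,6)$ | $2$ | $7/5$ |
| $(1,10,100)$ | $9.1$ | $5.05$ |

For the first two plants, no stabilizing gain is admissible even with two agents. The third plant is easy to control centrally. Its infimal sensitivity peak is $\prod_j|z+p_j|/|z-p_j|=121/81<1.5$ [12, Ch. 5]. Nevertheless, separated designs are admissible for at most five agents, and stabilizing gains for at most nine.

Next, consider a cart of mass $M$ carrying an inverted pendulum of mass $m$ and length $l$. At least two agents push the cart, and at least one measures its position. The linearized plant is
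$$P=\frac{ls^2-g}{s^2\big(Mls^2-(M+m)g\big)} .$$
Its positive zero and pole satisfy $a(z)<0$ and $(p/z)^2=1+m/M$. By Theorem 2, an admissible separated design requires $N<(1+m/M)^4$. If $m\le0.18M$, there is none for any $N\ge2$.

## VI. Conclusions

With intersecting loss subspaces, the scheme of [1] cannot in general be extended to accept a prescribed stabilizing gain. On shared-channel second-order plants with a zero between two positive poles, it admits no such gain once the network reaches an exactly determined size. The limit holds for all injections, so no better synthesis algorithm or Lyapunov certificate can remove it. It comes from averaging the actual local inputs, and the rescaling in [4] avoids it at the price of using the network size.

Two questions remain open. The shift in Theorem 4 depends on the graph, and we have not shown that one plant defeats all graphs at all consensus gains. Exact thresholds for higher orders and for multivariable channels are also unknown.
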